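# Stabilizing the variance of clipped images: The cost in signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much signal must be given up to stabilize the variance of a clipped noisy observation. Fix the noise parameters and a compact interval of intensities, and let a transformation, possibly randomized and non-monotone, keep the variance within $1\pm\varepsilon$ on that interval. For normal noise with variance $ay+b$, $a>0$, and for Poissonian-Gaussian noise, the best resulting signal-to-noise ratio is $\varepsilon^{1+o(1)}$ as $\varepsilon\to0$. Merely adding white noise attains this exponent. For monotone randomized transformations we find the next term with its exact constant, and show that the exponent becomes $1/2$ for normal noise of constant variance.

In the two signal-dependent models, converting every image of $n$ pixels to signal plus white Gaussian noise, within total variation $1/4$, leaves an optimal signal-to-noise ratio of $n^{-1/2+o(1)}$. For normal noise of small constant standard deviation $\sigma$, stabilization suppresses the signal in a zone of width of order $\sigma\sqrt{\log(1/\varepsilon)}$ next to each clipping level.

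*Key words:* clipping; censoring; signal-dependent noise; variance stabilization; homomorphic transformations; lower bounds.

## 1. Introduction

A sensor records a noisy intensity only between a lower and an upper level. Foi [4] showed how to denoise such data with filters designed for white Gaussian noise: one stabilizes the variance by a homomorphic transformation, filters, and then inverts the expectation of the transformed variable. His stabilizer comes from a first-order expansion, and he suggests optimized transformations [5] as an alternative. We determine how far any such optimization can go.

Accuracy alone is not a meaningful goal, because pure noise has a perfectly constant variance. What matters is how much signal survives at a given accuracy. Without clipping, a variance error $\varepsilon$ costs at most a factor of order $\log(1/\varepsilon)$ in signal-to-noise ratio (SNR). We prove that, for a single clipped observation with fixed signal-dependent noise, the cost is $\varepsilon^{-1+o(1)}$. This holds on every interval of intensities, even one on which clipping is rare.

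Work on the existence of exact stabilizers goes back to Curtiss [1], and Efron [3] studied when a family can be normalized or stabilized by a monotone map. In imaging, transformations have been optimized numerically [5] and learned from data [6], [14]. We know of no earlier bound on the SNR that a stabilizer of clipped data can retain. The closest quantitative work is by Lou, Bresler and Pananjady [9]. For several non-Gaussian location models, they construct randomized conversions to Gaussian data that are exponentially more accurate than adding noise. Our results exclude such an improvement for clipped data.

Section 2 sets up the models and Section 3 states the results. Section 4 gives examples showing the role of the hypotheses, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Noise models and clipping

We observe $\tilde z=\max\{0,\min\{z,1\}\}$ and write $\tilde y=E\{\tilde z|y\}$. The intensity $y$ lies in a compact interval $I$ of positive length. We use the three models that appear in [4]:

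- **M1.** $z\sim\mathcal N(y,\sigma^2(y))$, where $\sigma^2(y)=ay+b$, $a>0$, and $I\subset(-b/a,\infty)$.
- **M2.** $z$ is $a$ times a Poisson variable of mean $y/a$, plus independent $\mathcal N(0,b)$ noise, where $a,b>0$ and $I\subset(0,\infty)$.
- **M3.** $z\sim\mathcal N(y,\sigma^2)$, with constant $\sigma>0$.

### 2.2. Stabilizers and their contrast

A *transformation* is a real variable $T=t(\tilde z,U)$, where $U$ is independent of $z$ and its law does not depend on $y$. This covers quantization and dithering. It also covers the use of other pixels, when their intensities are held fixed.

Put $f(\zeta)=E\,t(\zeta,U)$. We call $T$ *monotone* if $f$ is nondecreasing. The *response* and the *contrast* of $T$ are

$$\varrho(y)=E\{T|y\},\qquad \delta=\operatorname{osc}_I\varrho=\sup_I\varrho-\inf_I\varrho .$$

We call $T$ an *$\varepsilon$-stabilizer* on $I$ if

$$|\operatorname{var}\{T|y\}-1|\le\varepsilon\qquad\text{for all }y\in I .$$

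Its SNR is then $\delta^2$. The response need not be linear, since it is inverted after filtering. Let $\Delta(\varepsilon)$ be the supremum of the contrast over all $\varepsilon$-stabilizers, and $\Delta_{\rm mon}(\varepsilon)$ the supremum over the monotone ones.

### 2.3. Conventions

Throughout, $L=\log(1/\varepsilon)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\xi$ is an independent standard normal variable. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the $o(1)$ terms depend on the noise parameters and on $I$, but not on the transformation.

## 3. Stabilizing clipped signals

### 3.1. Arbitrary transformations

High accuracy requires randomization.

**Proposition 1.** *In each model there is $\varepsilon_0>0$, depending on the noise parameters and on $I$, such that no deterministic function of $\tilde z$ is an $\varepsilon_0$-stabilizer.*

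With randomization, $T=2\sqrt\varepsilon\,\tilde z+\xi$ is an $\varepsilon$-stabilizer with SNR of order $\varepsilon$. For signal-dependent noise, this exponent cannot be improved.

**Theorem 2.** *For all sufficiently small $\varepsilon$,*

$$
\begin{aligned}
\text{M1:}&\quad \varepsilon\, e^{cL/\log L}\le\Delta^2(\varepsilon)\le\varepsilon\, e^{CL/\log L},\\
\text{M2:}&\quad \varepsilon\, e^{c\sqrt L\log L}\le\Delta^2(\varepsilon)\le\varepsilon\, e^{C\sqrt L\log L},\\
\text{M3:}&\quad \varepsilon^{1/2+o(1)}\le\Delta^2(\varepsilon)\le\varepsilon^{1/3+o(1)}.
\end{aligned}
$$

*In particular, an exact stabilizer has constant response.*

For M1 the reason is a symmetry. Up to an additive constant, the expectation of any function of $\tilde z$ is an odd analytic function of $s=\sigma(y)$. A variance also contains the square of such a function, which is even, and the odd terms cannot cancel it.

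### 3.2. Monotone transformations

The transformations in [4] are monotone. For this class we obtain exact constants. In M1, let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma$ on $I$. For M1 and M2 respectively, put

$$\kappa_1=\log\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-},\qquad \kappa_2=\frac1a\sqrt{\frac b2}.$$

**Theorem 3.** *As $\varepsilon\to0$,*

$$
\Delta^2_{\rm mon}(\varepsilon)=
\begin{cases}
\varepsilon\exp\big((\kappa_1+o(1))\,L/\log L\big)&\text{in M1},\\[2pt]
\varepsilon\exp\big((\kappa_2+o(1))\sqrt L\,\log L\big)&\text{in M2},\\[2pt]
\varepsilon^{1/2+o(1)}&\text{in M3}.
\end{cases}
$$

*These rates are attained, for a suitable number $\delta_0$ and bounded function $g$, by*

$$T=\delta_0\tilde z+\sqrt{1-\delta_0^2\,g(\tilde z)}\;\xi .\tag{1}$$

### 3.3. Whole images

To transfer the guarantees of every Gaussian filter, one needs the transformed image to be close in distribution to an image with white Gaussian noise. We now allow any randomized map acting jointly on $n$ independent clipped pixels.

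**Theorem 4.** *Consider M1 or M2. Suppose that a randomized map $[0,1]^n\to\mathbb R^n$ and a function $\varrho_n:I\to\mathbb R$ have the following property: for every $(y_1,\dots,y_n)\in I^n$, the law of the output is within total variation $1/4$ of $\bigotimes_i\mathcal N(\varrho_n(y_i),1)$. Then*

$$(\operatorname{osc}_I\varrho_n)^2\le n^{-1/2+o(1)} .$$

*The map $\tilde z_i\mapsto(5n)^{-1/4}\tilde z_i+\xi_i$ has this property, with $(\operatorname{osc}_I\varrho_n)^2\ge cn^{-1/2}$.*

### 3.4. Weak noise

The preceding results keep the noise level fixed. The next one is uniform in $\sigma$ and shows where the signal is lost first.

**Theorem 5.** *Consider M3.*

*(a) There are absolute constants $c,\varepsilon_0>0$ such that, for all $\sigma>0$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-stabilizer on $[0,\sigma\sqrt L]$ satisfies*

$$|\varrho(y)-f(0)|\le\varepsilon^{c}\qquad\text{for all }y\le c\,\sigma\sqrt L .$$

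*The symmetric statement holds at the upper clipping level.*

*(b) For every $\rho\in(0,1)$ there are $K,\varepsilon_0>0$, depending only on $\rho$, with the following property. If $\varepsilon\le\varepsilon_0$ and $2K\sigma\sqrt L<1$, then some monotone $\varepsilon$-stabilizer on all of $\mathbb R$ satisfies*

$$\sigma\varrho'(y)\ge1-\rho\qquad\text{for }K\sigma\sqrt L\le y\le1-K\sigma\sqrt L .$$

The Cramér–Rao inequality gives $\sigma|\varrho'|\le\sqrt{1+\varepsilon}$. Thus (b) loses almost nothing outside two zones whose width has the order forced by (a).

## 4. Examples

### 4.1. No clipping

In M1 and M2, $az+b$ is an unbiased estimate of $\operatorname{var}\{z|y\}$. For $\delta_0\le1$ put $X=\delta_0^2(az+b)$ and $T=\delta_0z+\sqrt{(1-X)_+}\,\xi$. Then

$$0\le\operatorname{var}\{T|y\}-1=E(X-1)_+\le E\,e^{az+b-1/\delta_0^2}\le Ce^{-1/\delta_0^2}.$$

Taking $\delta_0^2=1/(2L)$ gives an SNR of order $1/L$. In M3, $z/\sigma$ is already exact. The polynomial loss is therefore caused by clipping.

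### 4.2. Two exposures

Given two independent clipped observations of the same intensity,

$$T=\tilde z_1+\tilde z_2+\sqrt{1-(\tilde z_1-\tilde z_2)^2}\;\xi$$

has variance exactly $1$ and response $2\tilde y$. Theorem 2 is thus specific to a single exposure.

### 4.3. Speckle

Let $z$ be exponential with mean $y$, and put

$$T=\mathbf 1\{\tilde z>\tfrac12\}+\mathbf 1\{\tilde z\notin(\tfrac12,1)\}\,\xi .$$

The response $p=e^{-1/(2y)}$ is strictly increasing, and the variance is $(p-p^2)+1-(p-p^2)=1$. Some clipped noise models can therefore be stabilized exactly.

## 5. Discussion and conclusions

The declipping of [4] uses noise to extend the usable range beyond the clipping levels. By Theorem 5, very accurate stabilization of clipped constant-variance noise has the opposite effect and flattens the response inside the range. In the two signal-dependent models, Theorems 2 and 4 show that optimizing or learning the transformation cannot improve the exponent obtained by adding noise.

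These results concern small $\varepsilon$, or guarantees valid for all images. They do not bound the performance of a particular filter at moderate accuracy, and they are consistent with the experiments in [4].

We have not determined the constants in Theorem 2 for non-monotone transformations. For such transformations in M3, the exponent between $1/3$ and $1/2$ also remains open.

## A. Appendix

Part A.1 collects tools and reductions. Part A.2 proves the lower bounds in Theorems 2 and 3, and A.3 proves the upper bounds. Parts A.4 and A.5 prove Theorems 4 and 5.

### A.1. Tools and reductions

We use the following classical facts [11], [13]. Here $\Gamma$ is the Green function, with pole at infinity, of the complement of a fixed interval or filled ellipse $S$.

**(F1) Bernstein–Walsh inequality.** A polynomial $q$ of degree at most $N\ge1$ satisfies $|q|\le e^{N\Gamma}\max_S|q|$. Hence its values on a fixed disc, and the sum of the moduli of its coefficients, are at most $C^N\max_S|q|$.

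**(F2) Bernstein's theorem.** Let $S$ be an interval. If $V$ is holomorphic and bounded by $M$ in $\{\Gamma<\kappa\}$, then the $k$th term of its Chebyshev series has modulus at most $2Me^{k(\Gamma-\kappa)}$.

**(F3) Two-constants theorem.** If $V$ is holomorphic and bounded by $M$ in a domain, and bounded by $\eta\le M$ on a segment in it, then $|V|\le\eta^{\omega}M^{1-\omega}$. Here $\omega$ is the harmonic measure of the segment.

Suppose that $V$ is holomorphic with $|V|\le M$ in a fixed neighborhood of an interval, and $|V|\le\eta\le M$ on the interval. Then on the interval

$$|V^{(j)}|\le C\eta\,(1+\log(M/\eta))^{2j},\qquad j\le3.\tag{2}$$

Indeed, by (F2) a polynomial of degree at most $C(1+\log(M/\eta))$ approximates $V$ within $\eta$ on a smaller neighborhood. Apply Markov's inequality to the polynomial and Cauchy's estimate to the remainder.

Let $\nu$ be Lebesgue measure on $(0,1)$ plus unit masses at $0$ and $1$. Norms of functions on $[0,1]$ refer to $\nu$. The density $p_y$ of $\tilde z$ with respect to $\nu$ satisfies $c\le p_y\le C$ for $y\in I$. Write $Ph(y)=E\{h(\tilde z)|y\}$ for real $h\in L^1(\nu)$.

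*Model M1.* Put $s=\sigma(y)\in J=[\sigma_-,\sigma_+]$ and $w_\zeta=\zeta+b/a$. Then

$$Ph=h(0)\,\Phi\Big(\frac{w_0}s-\frac sa\Big)+h(1)\,\Phi\Big(\frac sa-\frac{w_1}s\Big)+\frac1s\int_0^1h(\zeta)\,\phi\Big(\frac{w_\zeta}s-\frac sa\Big)d\zeta .$$

Since $\Phi-\frac12$ is odd and $\phi$ is even,

$$Ph=\tfrac12\big(h(0)+h(1)\big)+O_h(s),\qquad O_h'(s)=e^{-s^2/(2a^2)}A_h(s^{-2}).\tag{3}$$

Here $O_h$ is odd, holomorphic in $\mathbb C\setminus\{0\}$, and real on the real axis. Direct differentiation shows that $A_h$ is entire, with $|A_h(\theta)|\le C\|h\|_1e^{C|\theta|}$.

The variable $\theta=s^{-2}$ ranges over $\Theta=[\sigma_+^{-2},\sigma_-^{-2}]$. The Green function of $\Theta$ has $\Gamma(0)=\kappa_1$, and the ellipse $\{\Gamma<\kappa_1\}$ lies in $\operatorname{Re}\theta>0$.

*Model M2.* Put $\lambda=y/a$. Conditioning on the Poisson count gives

$$Ph=h(1)+e^{-\lambda}A_h(\lambda),\qquad A_h=\sum_k\alpha_k\frac{\lambda^k}{k!},\qquad|\alpha_k|\le\|h\|_1C^{k+1}e^{-a^2k^2/(2b)},\tag{4}$$

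where $\alpha_k$ is the mean of $h(\tilde z)-h(1)$ given the count $k$.

*Model M3.* Put $\mu=y/\sigma$. Then

$$\frac{d}{d\mu}Ph=\phi(\mu)A_h(\mu),\qquad A_h\text{ entire},\qquad|A_h(\mu)|\le C\|h\|_1e^{C|\mu|}.\tag{5}$$

Call $(f,g)$ an *$\varepsilon$-pair* if $\|f\|_1+\|g\|_1\le C$ and

$$V=Pg-(Pf)^2\quad\text{satisfies}\quad|V|\le\varepsilon\ \text{ on }I .$$

Its contrast is $\delta=\operatorname{osc}_IPf$. Any fixed norm bound is allowed, and later constants may depend on it. We may *shift* a pair by a bounded number $x$, replacing it by $(f-x,\ g-2xf+x^2)$. This changes neither $V$ nor $\delta$.

Every $\varepsilon$-stabilizer with $\varepsilon\le1$ yields an $\varepsilon$-pair of the same contrast. To see this, center $T$ at some $y_0\in I$, and take $f=E\{T|\tilde z\}$ and $g=E\{T^2|\tilde z\}-1$. The norm bounds follow from $E\{T^2|y_0\}\le2$ and $p_{y_0}\ge c$.

**Lemma A.1.1.** *If $f$ is nondecreasing and $D=f(1)-f(0)$, then $cD\le\operatorname{osc}_IPf\le D$.*

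*Proof.* The upper bound is clear. Let $\mathcal F$ be the set of nondecreasing $f$ with $f(0)=-\frac12$ and $f(1)=\frac12$. It is compact in $L^1(\nu)$ by Helly's theorem. For $f\in\mathcal F$, the analytic function $Pf$ is less than $\frac12$ and tends to $\frac12$ as $y\to\infty$. It is therefore not constant on $I$. Compactness gives the lower bound. $\square$

*Proof of Proposition 1.* Suppose that $f_j(\tilde z)$ are $\varepsilon_j$-stabilizers with $\varepsilon_j\to0$. After subtracting constants, $f_j(1)=0$ and $\|f_j^2\|_1\le C$. Their variances are holomorphic and locally uniformly bounded near the half-line $[\min I,\infty)$. By Vitali's theorem they tend to $1$ on this half-line. But they are all at most $C\sup_{\zeta<1}p_y(\zeta)$, which tends to $0$ as $y\to\infty$. $\square$

### A.2. Construction of stabilizers

We match moments on the unclipped window. Moments of censored Gaussian mixtures are recovered in a related way in [12].

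**Lemma A.2.1.** *Fix a compact interval of positive length. For real $m_0,\dots,m_N$ there is a function $\psi$ on it with $\int t^k\psi(t)\,dt=m_k$ for $k\le N$ and $\|\psi\|_\infty\le C^{N+1}\max_k|m_k|$.*

*Proof.* Let $\ell$ be the linear functional with $\ell(t^k)=m_k$, and let $q_j$ be the orthonormal Legendre polynomials of the interval. Take $\psi=\sum_{j\le N}\ell(q_j)q_j$. Use $\|q_j\|_\infty\le C\sqrt{j+1}$ and (F1). $\square$

**Proposition A.2.2.** *For large $N$ there is $h$ with $|Ph-\tilde y^2|\le\eta_N$ on $I$ and $\|h\|_\infty\le M_N$, where:*

| Model | $\eta_N$ | $M_N$ |
|---|---|---|
| M1 | $e^{-(\kappa_1-o(1))N}$ | $(CN)^N$ |
| M2 | $(C/N)^N$ | $C^Ne^{a^2N^2/(2b)}$ |
| M3 | $(C/N)^{N/2}$ | $(CN)^{N/2}$ |

*Proof.* We take $h$ supported in $(0,1)$. In each model a change of variable $\zeta\mapsto t$ lets us prescribe a bounded function $\psi(t)$, with $\|h\|_\infty\le C\|\psi\|_\infty$.

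*M1.* Use $t=w_\zeta^2/2$ on a closed subinterval where $w_\zeta\ne0$. Then

$$Ph=\theta^{1/2}e^{-1/(2a^2\theta)}\int\psi(t)e^{-\theta t}dt .$$

The function $\theta^{-1/2}e^{1/(2a^2\theta)}\tilde y^2$ is holomorphic in $\operatorname{Re}\theta>0$. By (F2), a polynomial $\sum_{k\le N}q_k\theta^k$ approximates it on $\Theta$ within $e^{-(\kappa_1-o(1))N}$. By (F1), $|q_k|\le C^N$.

Prescribe $m_k=(-1)^kk!\,q_k$ for $k\le N$, and $m_k=0$ for $N<k\le2N$. Then $\|\psi\|_\infty\le C^NN!$. The remaining Taylor terms of the integral contribute at most $C^NN!/(2N)!$, which is negligible.

*M2.* We have $e^\lambda\tilde y^2=\sum\beta_k\lambda^k/k!$ with $|\beta_k|\le C^{k+1}$. With $t=e^{a\zeta/b}$, the coefficients in (4) become $\alpha_k=e^{-a^2k^2/(2b)}\int t^k\psi\,dt$. Prescribe $\alpha_k=\beta_k$ for $k\le N$. The lemma gives the stated $M_N$, and hence $|\alpha_k|\le C^k$ for $k>N$. The error is at most $\sum_{k>N}C^k/k!$.

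*M3.* With $t=\zeta/\sigma$, we have $Ph=\phi(\mu)\int\psi(t)e^{\mu t}dt$. The entire function $\tilde y^2/\phi=\sum\beta_k\mu^k/k!$ is bounded by $Ce^{C|\mu|^2}$, so $|\beta_k|\le C^{k+1}k^{k/2}$. Prescribe $m_k=\beta_k$ for $k\le N$. This gives the stated $M_N$, and an error at most $\sum_{k>N}C^kk^{k/2}/k!$. $\square$

Now use $g(\zeta)=\zeta^2-h(\zeta)$ in (1), with

$$\delta_0^2=\min\{\varepsilon/\eta_N,\ 1/(1+M_N)\}.$$

The square root is defined, and $\operatorname{var}\{T|y\}-1=\delta_0^2(Ph-\tilde y^2)$. So $T$ is a monotone $\varepsilon$-stabilizer with contrast at least $c\delta_0$.

For a small fixed $\tau>0$, take $N$ to be the integer part of

$$(1-\tau)L/\log L,\qquad(1-\tau)\sqrt{2bL}/a,\qquad L/\log L$$

in M1, M2 and M3 respectively. In M1 and M2 the minimum is eventually $\varepsilon/\eta_N$. In M3 both entries are $\varepsilon^{1/2+o(1)}$. Letting $\tau\to0$ proves the lower bounds in Theorems 2 and 3.

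### A.3. Upper bounds on the contrast

**Proposition A.3.1.** *In M1, every $\varepsilon$-pair has $\delta^2\le\varepsilon e^{CL/\log L}$ for small $\varepsilon$.*

*Proof.* Let $\Omega=\{\sigma_-/2<|s|<2\sigma_+\}$. We first show that $\|h\|_1\le C$ implies

$$\sup_\Omega|O_h|\le C^N\big(\operatorname{osc}_JO_h+N^{-N}\big),\qquad N\ge1.\tag{6}$$

Put $m=\max_J|O_h'|$. On a fixed disc, $A_h$ is within $(C/N)^N$ of its Taylor polynomial of degree $N$. By (3) and (F1), $\sup_\Omega|O_h'|\le C^N(m+N^{-N})$.

If $m>N^{-N}$, Cauchy's estimate gives $|O_h''|\le C^Nm$ on $J$. Then $|O_h'|\ge m/2$ on a subinterval of length $C^{-N}$, so $m\le C^N\operatorname{osc}_JO_h$. Finally, $2O_h(s)$ is the integral of $O_h'$ along a half-circle from $-s$ to $s$. This proves (6).

Shift the pair so that $f(0)+f(1)=0$. Then, for a real constant $\gamma$,

$$V=\gamma+O_g-O_f^2 .$$

We may assume $\delta^2\ge\varepsilon$. Take $N=\lceil2L/\log L\rceil$, so that $N^{-N}\le\varepsilon$. By (6), $\sup_\Omega|O_f|\le C^N\delta$. Since $|V|\le\varepsilon$ on $J$, it follows that $\operatorname{osc}_JO_g\le C^N\delta^2$. A second use of (6) bounds $O_g$, and hence $\gamma$ and $V$, by $C^N\delta^2$ on $\Omega$.

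By (F3) there is a fixed $\alpha\in(0,1)$ such that

$$|V|\le\eta:=\varepsilon^\alpha(C^N\delta^2)^{1-\alpha}\qquad\text{on }J\cup(-J)\cup\{\pm i\sigma_-\}.$$

Averaging $V(s)$ and $V(-s)$ gives $|\gamma-O_f^2|\le\eta$ on this set. The number $O_f(i\sigma_-)$ is purely imaginary, so $\gamma\le\eta$. Thus $O_f^2\le2\eta$ on $J$, and $\delta^2\le8\eta$. Rearranging gives $\delta^2\le C^N\varepsilon$. $\square$

**Proposition A.3.2.** *In M1, every $\varepsilon$-pair with nondecreasing $f$ has $\delta^2\le\varepsilon e^{(\kappa_1+o(1))L/\log L}$.*

*Proof.* Write $\kappa=\kappa_1$. Suppose that $\delta^2\ge\varepsilon e^{(\kappa+3\tau)L/\log L}$ along a sequence $\varepsilon\to0$, for some $\tau>0$. Put

$$N=\big\lceil(1+(\log L)^{-1/2})L/\log L\big\rceil,$$

so that $(N\log N-L)/N\to\infty$. Shift the pair, then divide $f$ by $D=f(1)-f(0)$ and $g$ by $D^2$. We obtain $f\in\mathcal F$, $\|g\|_1\le C/\varepsilon$, and $|V|\le e^{-(\kappa+2\tau)N}$ on $J$.

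By (3), $V'(s)=e^{-s^2/(2a^2)}(A_g(\theta)-H_f(\theta))$, where

$$H_f(\theta)=2\,O_f(\theta^{-1/2})A_f(\theta).$$

Let $q$ be the Taylor polynomial of $A_g$ of degree $N$. Its error on $\Theta$ is at most $\varepsilon^{-1}(C/N)^N$, which decays faster than any exponential in $N$. With (2), this gives, for large $N$,

$$|q-H_f|\le e^{-(\kappa+\tau)N}\qquad\text{on }\Theta .\tag{7}$$

Continue $H_f$ to the sector $\Sigma=\{|\arg\theta|<3\pi/2\}$ on the Riemann surface of the logarithm. It is bounded on compact subsets, uniformly over $f\in\mathcal F$. Since $O_f$ is odd,

$$H_f(xe^{i\pi})=-H_f(xe^{-i\pi}),\qquad x>0 .\tag{8}$$

We claim that, for each $\rho\in(0,\kappa)$ and on each compact subset of $\Sigma$,

$$|q-H_f|\le Ce^{N(\Gamma-\kappa+\rho)},\tag{9}$$

where $C$ may depend on $\rho$ and on the subset. Let $q_*$ be the Chebyshev truncation of $H_f$ of degree $N$.

- By (F2), $H_f-q_*$ obeys this bound where $\Gamma\le\kappa-\rho$. All such points of $\Sigma$ lie on the principal sheet.
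- By (7) and (F1), $q-q_*$ then obeys it everywhere.
- Where $\Gamma\ge\kappa-\rho$, the function $H_f$ obeys it by boundedness. So does $q_*$, by (F1) for the ellipse $\{\Gamma\le\kappa-\rho\}$.

This proves (9).

The functions $u_N=N^{-1}\log|q-H_f|-(\Gamma-\kappa)$ are subharmonic on $\Sigma\setminus\Theta$. They are at most $-\tau$ on $\Theta$ by (7), and at most $o(1)$ on compact sets by (9). Apply the maximum principle on an exhaustion of $\Sigma$. It gives $\limsup u_N\le-\tau\omega$, where $\omega$ is the harmonic measure of $\Theta$ in $\Sigma\setminus\Theta$.

The map $\theta\mapsto\theta^{1/3}$ takes $\Sigma$ onto the right half-plane. Hopf's lemma therefore gives $\omega(xe^{\pm i\pi})\ge cx^{1/3}$ for small $x$. On the other hand, $\Gamma(-x)-\kappa\le Cx$. Hence $q-H_f\to0$ at both points $xe^{\pm i\pi}$, for every sufficiently small $x>0$.

The polynomial $q$ has the same value at these two points, so (8) forces $H_f(xe^{i\pi})\to0$. Pass to a subsequence with $f\to f_\infty\in\mathcal F$ in $L^1(\nu)$. Then $H_{f_\infty}$ vanishes on a segment, and hence identically. Thus $O_{f_\infty}^2$ is constant, contradicting Lemma A.1.1. $\square$

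For M2 we use an inequality of Turán's type for exponential polynomials.

**Lemma A.3.3.** *Let $\Lambda=I/a$. Let $B,Q$ be polynomials of degrees at most $N,M$, and put $d=N+M+2$. For any constant $\gamma$, the function $W=\gamma+e^{-\lambda}B-e^{-2\lambda}Q$ satisfies*

$$\max_\Lambda|Q|\le(Cd)^d\max_\Lambda|W| .$$

*Proof.* Let $S$ be the shift of the argument by $x=|\Lambda|/(2d)$. The operator $(S-1)(e^xS-1)^{N+1}$ annihilates $\gamma+e^{-\lambda}B$. It sends $e^{-2\lambda}Q$ to $e^{-2\lambda}Q_1$, where

$$Q_1=(e^{-2x}S-1)(e^{-x}S-1)^{N+1}Q .$$

Thus $|Q_1|\le C^d\max_\Lambda|W|$ on the left half of $\Lambda$. By (F1), a bound of the same form holds for the sum of the moduli of its coefficients.

In this coefficient norm, on polynomials of degree at most $M$, we have $\|S\|\le(1+x)^M\le C$. Also $\nabla=S-1$ satisfies $\nabla^{M+1}=0$, and

$$e^{-jx}S-1=-(1-e^{-jx})\Big(1-\frac{\nabla}{e^{jx}-1}\Big),\qquad j=1,2 .$$

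Invert the $N+2$ factors by geometric series. The scalar prefactor is at most $(Cd)^{N+2}$. There are at most $\binom dM\le2^d$ nonzero terms, each of norm at most $(Cd)^M$. $\square$

**Proposition A.3.4.** *In M2, every $\varepsilon$-pair has $\delta^2\le\varepsilon e^{C\sqrt L\log L}$ for small $\varepsilon$. If $f$ is nondecreasing, $C$ can be replaced by $\kappa_2+o(1)$.*

*Proof.* Shift so that $f(1)=0$. By (4),

$$V=g(1)+e^{-\lambda}A_g-e^{-2\lambda}A_f^2 .$$

Truncating $A_f$ and $A_g$ at degree $\lceil C\sqrt L\rceil$ changes them, and $V$, by $O(\varepsilon)$ on $\Lambda$. Lemma A.3.3 gives the first claim.

For the second, assume $D^2\ge\varepsilon$, and divide $f$ by $D$ and $g$ by $D^2$. Then $\|f\|_1\le C$, $\|g\|_1\le C/\varepsilon$, and $|V|\le\varepsilon/D^2$. Lemma A.1.1 gives $\max_\Lambda|A_f|\ge c$.

Fix $\tau>0$. Truncate $A_g$ at degree $\lceil(1+\tau)\sqrt{2bL}/a\rceil$, and $A_f$ at degree $\lceil L^{1/3}\rceil$. By (4), both errors are eventually at most $e^{-cL^{2/3}}$. Lemma A.3.3 now gives

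$$c\le(Cd)^d\big(\varepsilon/D^2+e^{-cL^{2/3}}\big),\qquad d=(1+\tau+o(1))\sqrt{2bL}/a .$$

The contribution of the second term tends to zero. Hence $\delta^2\le D^2\le C\varepsilon(Cd)^d$. Let $\tau\to0$. $\square$

For M3 we eliminate the Gaussian factor with Wronskians, a device familiar from Padé approximation.

**Proposition A.3.5.** *In M3, every $\varepsilon$-pair has $\delta^2\le\varepsilon^{1/3+o(1)}$. If $f$ is nondecreasing, then $\delta^2\le\varepsilon^{1/2+o(1)}$.*

*Proof.* Work in the variable $\mu$, keeping the name $I$ for the rescaled interval. Write $\lesssim$ for an inequality up to a factor $e^{o(L)}$. Shift so that $f(0)=0$, and put

$$F=Pf,\qquad A=A_f,\qquad B=A_g,\qquad m=\max_I|A|\ge c\delta .$$

We may assume $m\ge\varepsilon^{1/3}$. By (2), on $I$ the function $H=V'/\phi=B-2FA$ and its first two derivatives are $\lesssim\varepsilon$ in modulus, and $|A'|,|A''|\lesssim m$. Define

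$$W=B'A-BA',\qquad Q=W'A-3WA'+\mu WA .$$

Since $F'=\phi A$, we have $W=2\phi A^3+H'A-HA'$. The term $2\phi A^3$ contributes zero to $Q$. Together with (5), this yields

$$\max_I|AW|\ge cm^4,\qquad\max_I|Q|\lesssim m^2\varepsilon,\qquad|Q(\mu)|\le C\|f\|_1^2e^{C|\mu|}\ \text{ on }\mathbb C.\tag{10}$$

Replace $A$ and $B$ by their Taylor polynomials of degree $N=\lceil3L/\log L\rceil$. This changes $AW$ and $Q$ by $O(\varepsilon^2)$ on $I$ and preserves (10). Both are now polynomials of degree at most $d=3N$.

The $k$th coefficient of $Q$ is $\lesssim m^2\varepsilon$ by (F1), and at most $\|f\|_1^2C^{k+1}/k!$ by Cauchy's estimate. Take the geometric mean of these bounds. For fixed $K$ and $r=K\sqrt L$,

$$\max_{|\mu|=r}|Q|\lesssim m\sqrt\varepsilon\,\|f\|_1\sum_{k\le d}\frac{(Cr)^k}{\sqrt{k!}}\lesssim m\sqrt\varepsilon\,\|f\|_1,\tag{11}$$

because the sum is $\exp(O(d\log\log L))=e^{o(L)}$.

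Let $\mu_*$ maximize $|AW|$ on $|\mu|=r$. At distance at most $t$ from $\mu_*$, we have $|AW|\le e^{dt/r}|AW(\mu_*)|$. By Jensen's formula, at most $e\,dt/r$ zeros of $AW$ lie within distance $t$. The $j$th nearest zero is therefore at distance at least $jr/(ed)$. Since $d\log d=O(L)$, a large fixed $K$ gives

$$\Big|\frac{W'}W(\mu_*)\Big|+3\Big|\frac{A'}A(\mu_*)\Big|\le\frac{3ed(1+\log d)}r\le\frac r2 .$$

Consequently $|Q(\mu_*)|\ge\frac r2|AW(\mu_*)|\ge cm^4$. Comparison with (11) gives $m^3\lesssim\sqrt\varepsilon\,\|f\|_1$.

In general $\|f\|_1\le C$. For nondecreasing $f$, Lemma A.1.1 gives $\|f\|_1\le Cm$. The two claims follow. $\square$

This completes the proofs of Theorems 2 and 3.

### A.4. Whole images

The next lemma uses the duality between two-point bounds and bias–variance trade-offs, developed in [10] after [2].

**Lemma A.4.1.** *Assume the hypothesis of Theorem 4. For measurable $\ell$ with $|\ell|\le1$, put $H(y)=E\,\ell(\varrho_n(y)+\xi)$. Then there is $h$ with $\|h\|_2\le C$ and $|Ph-H|\le Cn^{-1/2}$ on $I$.*

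*Proof.* For a finitely supported signed measure $\pi$ on $I$, write $p_\pi=\int p_y\,d\pi(y)$ and

$$[\pi]=\|p_\pi\|_2+n^{-1/2}|\pi|(I).$$

The set $\{Ph+r:\|h\|_2\le C,\ \sup_I|r|\le Cn^{-1/2}\}$ is convex and compact for pointwise convergence. Its support function is $C[\pi]$. By the separation theorem, it suffices to prove $|\int H\,d\pi|\le C[\pi]$.

Fix $y_0\in I$. Since $|\pi(I)|\le\sqrt3\,\|p_\pi\|_2$, subtracting an atom at $y_0$ reduces the claim to the case $\pi(I)=0$. Scale so that $[\pi]=c_0n^{-1/2}$, for a small constant $c_0\le1$.

The positive and negative parts of $\pi$ have equal mass, at most $\frac12$. Complete them to probability measures $\pi_\pm$ by adding the same atom at $y_0$. Then $p_{\pi_\pm}\ge c$, so the $\chi^2$ divergence between these densities is at most $Cc_0^2/n$. For small $c_0$, their $n$-fold products are within total variation $\frac14$.

Draw the intensities independently from $\pi_+$ or from $\pi_-$. By the hypothesis and the triangle inequality, the two laws of $(\varrho_n(y_i)+\xi_i)_{i\le n}$ are within total variation $\frac34$. Under these laws, the average of $\ell$ over the pixels has means $\int H\,d\pi_\pm$ and variances at most $1/n$. Chebyshev's inequality forces $|\int H\,d\pi|\le6n^{-1/2}=6[\pi]/c_0$. $\square$

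*Proof of Theorem 4.* Subtract a constant so that $\varrho_n(y_0)=0$. For $t\in(0,1]$, apply the lemma to $\ell(x)=\sin tx$ and $\ell(x)=\cos2tx$. Gaussian smoothing multiplies these by $e^{-t^2/2}$ and $e^{-2t^2}$. We obtain $f,g$ of bounded norm such that, uniformly in $t$,

$$Pf=\sin(t\varrho_n)+O(n^{-1/2}),\qquad Pg=\sin^2(t\varrho_n)+O(n^{-1/2}).$$

They form a $Cn^{-1/2}$-pair. Proposition A.3.1 or A.3.4 gives $|\sin(t\varrho_n(y))|\le n^{-1/4+o(1)}$ for all $y\in I$ and $t\in(0,1]$. For large $n$ this forces $|\varrho_n|<\pi/2$. Then $|\varrho_n|\le\frac\pi2|\sin\varrho_n|$, which proves the upper bound.

For the stated map, put $\delta_0=(5n)^{-1/4}$, and let $X,X'$ be independent copies of $\tilde z-\tilde y$. The $\chi^2$ divergence of one output pixel from $\mathcal N(\delta_0\tilde y,1)$ equals $E\,e^{\delta_0^2XX'}-1\le\delta_0^4$. For $n$ pixels, the total variation is therefore at most $\frac12\sqrt{e^{1/5}-1}<\frac14$. $\square$

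### A.5. Weak noise

We use the variables $u=z/\sigma$ and $\mu=y/\sigma$. The clipped variable $\tilde u=\tilde z/\sigma$ lies in $[0,R]$, where $R=1/\sigma$.

*Proof of Theorem 5(a).* All constants here are absolute. Subtract $f(0)$ from $T$. At $\mu=0$ the lower atom has probability $\frac12$, so $|\varrho(0)|\le2$. Also $|d\varrho/d\mu|=|\operatorname{cov}(T,u)|\le\sqrt2$ on $[0,\sqrt L]$. Hence $E\{T^2|\mu\}\le CL$ there.

Put $F=\varrho$, $g_0=E\{T^2|\tilde z=0\}$ and $G=E\{T^2|\mu\}-g_0$. Then

$$V:=\operatorname{var}\{T|\mu\}-1=\gamma+G-F^2,\qquad\gamma=g_0-1 .$$

Both $F$ and $G$ are integrals against $\phi(u-\mu)$ over $u>0$. For $\mu=x+iv$ we have $|\phi(u-\mu)|=e^{v^2/2}\phi(u-x)$. Moreover, $\phi(u-x)\le e^{-x^2/2}\phi(u)$ when $x\le0\le u$. Thus

$$|F|,\ |G|\le CL\,e^{(v^2-\min\{x,0\}^2)/2}\qquad\text{for }x\le\sqrt L .\tag{12}$$

Let $r=\tau\sqrt L$ with $\tau\le\frac12$. Apply (F3) in the disc $|\mu|<2r$, with the segment $[0,r]$. For an absolute $\alpha>0$ it gives $|V|\le CL^2e^{4r^2}\varepsilon^\alpha$ on $[-r,r]$. Fix $\tau$ with $5\tau^2\le\alpha$, so that $|V|\le CL^2e^{-r^2}$ there. Evaluating at $-r$ and using (12) gives $|\gamma|\le CL^2e^{-r^2/2}$.

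Now put $B=e^{\mu^2/2}G$. The identity $G=V-\gamma+F^2$ yields

$$|B|\le CL^2e^{-r^2/32}\qquad\text{on }Z=[-r/2,-r/4].$$

For $\beta\in(0,\frac12]$, (12) gives $|B|\le CLe^{2\beta^2r^2}$ in the half-plane $x<2\beta r$. The Green potential

$$\frac1r\int_Z\log\left|\frac{\mu-(4\beta r-t)}{\mu-t}\right|dt$$

is bounded by an absolute constant in this half-plane, and is at least $\beta/4$ on $[-r/4,\beta r]$. The harmonic measure of $Z$ is therefore at least $c_1\beta$ on that interval. By (F3),

$$|G|\le|B|\le CL^2\exp\big(2\beta^2r^2-c_1\beta r^2/32\big)\qquad\text{on }[-r/4,\beta r].$$

Fix $\beta$ small. Then $F^2\le|\gamma|+|G|+|V|\le CL^2\varepsilon^c$ on this interval. For $x\le-r/4$, (12) gives a bound of the same form directly. Decreasing $c$ absorbs the factor $CL^2$. $\square$

*Proof of Theorem 5(b).* Choose $s\ge2$ with $(1-\rho/2)^2+4/s^2\le1$. Put $K=6s$ and $t=3s\sqrt L$, so that $R>4t$. Define an increasing function $k$ by

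$$k'(u)=\Big(1-\frac\rho2\Big)\Big[\Phi\Big(\frac{u-t}s\Big)-\Phi\Big(\frac{u-R+t}s\Big)\Big].$$

We use the alternating variance expansion of Houdré and Kagan [7]:

$$\operatorname{var}k(u)=E\,v(u),\qquad v=\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}\big(k^{(j)}\big)^2 .\tag{13}$$

To verify it here, write $k'$ as a Fourier integral and use

$$E e^{i(\alpha+\beta)u}-Ee^{i\alpha u}\,Ee^{i\beta u}=(1-e^{\alpha\beta})\,Ee^{i(\alpha+\beta)u}.$$

Divide by $-\alpha\beta$ and expand in powers of $\alpha\beta$. Convergence is absolute, since the Fourier transform of $k'$ is $O(e^{-s^2\alpha^2/2})$ and $s>1$.

Cramér's inequality for Hermite polynomials (see [8]) gives $|\phi^{(j)}(x)|\le\sqrt{j!}\,e^{-x^2/4}$. Let $d(u)$ be the distance from $u$ to $\{t,R-t\}$. Then

$$|k^{(j)}(u)|\le2s^{1-j}\sqrt{(j-2)!}\;e^{-d(u)^2/(4s^2)},\qquad j\ge2 .$$

It follows that $v\le(1-\rho/2)^2+4/s^2\le1$. We may therefore define the monotone transformation

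$$T=k(\tilde u)+\sqrt{1-v(\tilde u)}\;\xi .$$

The same estimates and the normal tail bound show that, for every real $u$,

$$|k(u)-k(\tilde u)|+|v(u)-v(\tilde u)|\le Ce^{-t^2/(2s^2)}=C\varepsilon^{9/2},$$

where $C$ depends only on $\rho$. By (13), $\operatorname{var}k(u)\le1$ and $\operatorname{var}\{T|\mu\}=1+O(\varepsilon^{9/2})$, uniformly on $\mathbb R$. Finally,

$$\frac{d\varrho}{d\mu}=E\big\{k'(u)\mathbf 1\{0<u<R\}\big\}\ge1-\rho$$

for $\mu\in[2t,R-2t]$, once $L$ is large in terms of $\rho$. $\square$
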